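# THE SIZE OF THE CORE IN LARGE ZERO-ONE KNAPSACK PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Zemel observed that the core of a randomly generated 0-1 knapsack problem does not seem to grow with the number of variables. We determine its size. The model has $n$ items whose weights and profits are independent and uniform on $\{1,\dots,R\}$, a uniformly random capacity, and random tie-breaking; $n$ and $R$ tend to infinity at arbitrary relative rates. Put $\rho=n/R$. In probability, the size of the core is of order $\ln^2 n$ for $\rho\le\ln n$, of order $(\ln^3 n)/\rho$ for $\ln n\le\rho\le\ln^2 n$, of order $\sqrt\rho$ for $\ln^2 n\le\rho\le R^2$, and of order $\rho/R$ for $\rho\ge R^2$. Thus the core first grows slowly, then shrinks, and then grows like a power of $\rho$. In the interior of each range we find the limit law. We also show that for $\ln^2n\ll\rho\ll R^2$, best-bound branch and bound without primal heuristics generates $\exp(\Theta(\sqrt\rho))$ nodes, and we identify the constant. The known polynomial bound for random real coefficients therefore fails for random integer coefficients.

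## 1. Introduction

Our subject is the problem

$$\text{(KP)}\qquad \max\{cx\mid ax\le a_0,\ x\in\{0,1\}^n\},$$

with positive integer weights $a_j$ and profits $c_j$, together with its linear relaxation (LKP). Their optimal values are written $v(KP)$ and $v(LKP)$. Number the items by decreasing ratio $c_j/a_j$. The *core* of a solution is the interval of indices between its first zero and its last one, endpoints included. The core $C$ of the problem is a shortest such interval among the optimal solutions.

Balas and Zemel [1] introduced this notion and built an algorithm on it. In their experiments a core of about 25 items was as typical for 10,000 variables as for 100. The probabilistic theory that followed deals with real coefficients uniform on $[0,1]$. Lueker [11] bounded the expected gap $v(LKP)-v(KP)$ by $O(\ln^2n/n)$. Goldberg and Marchetti-Spaccamela [9] and Beier and Vöcking [2] turned such bounds into fast algorithms, and Dey, Dubey and Molinaro [7] proved that branch and bound is polynomial with good probability. These analyses count the items of small reduced cost, and do not determine $|C|$. The extension to discrete coefficients is raised in [4], and [5] treats discrete constraints with a continuous objective. Pisinger [13] found experimentally that integer coefficients can produce difficult cores for some capacities. We know of no earlier determination of $|C|$ in either setting.

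We use the following model. The pairs $(a_j,c_j)$ are independent and uniform on $\{1,\dots,R\}^2$. Ties between ratios are broken by independent random keys. The capacity $a_0$ is uniform on $\{0,\dots,\sum a_j-1\}$. Throughout, $n\to\infty$ and $R=R(n)\to\infty$, and we write

$$L=\ln n,\qquad \rho=n/R.$$

Let $f$ be the first item that the greedy solution cannot accept, and let $\lambda=c_f/a_f=P/Q$ in lowest terms. Let $\theta$ be the fractional part of $v(LKP)$; it is asymptotically uniform on $[0,1]$ and independent of $\lambda$. Finally, put

$$\nu=\rho\min\{1,1/\lambda\},\qquad G=\lfloor R/\max\{P,Q\}\rfloor .$$

A random quantity is *of order* $b_n$ if its ratio to $b_n$, and the inverse ratio, are bounded in probability. We write $x\ll y$ for $x=o(y)$, "whp" for "with probability tending to 1", and $\Rightarrow$ for convergence in distribution.

**Theorem 1.** *In this model $|C|$ is of order*

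$$L^2\ \ (\rho\le L),\qquad L^3/\rho\ \ (L\le\rho\le L^2),\qquad \sqrt\rho\ \ (L^2\le\rho\le R^2),\qquad \rho/R\ \ (\rho\ge R^2).$$

*More precisely, let $E_1,E_2$ be independent standard exponential variables, and let $U$ be uniform on $[0,1]$.*

(i) *If $\rho\ll L$, then* $\displaystyle\frac{|C|}{L^2}\Rightarrow\frac{3}{8\pi^2}\Big(\frac1{E_1}+\frac1{E_2}\Big)$.

(ii) *If $L\ll\rho\ll L^2$, then* $\displaystyle\frac{\nu|C|}{L^3}\Rightarrow\frac{81\,\zeta(3)}{2\pi^6\,U}$.

(iii) *If $L^2\ll\rho\ll R^2$, then whp $v(KP)=\lfloor v(LKP)\rfloor$, and* $\displaystyle\frac{|C|}{\sqrt{3\nu\,(\theta\bmod\lambda)}}\Rightarrow1$.

(iv) *If $\rho\gg R^2$, then* $\displaystyle\frac{R\,|C|}{\rho\,G}\Rightarrow \frac U2$.

Each range has its own mechanism. In (i) the optimum is unique, and the ends of the core are set by very light items. In (ii) there are many optima, and one can choose an optimum that avoids those items. In (iii) an optimal solution must give up *exactly* $\theta$ relative to (LKP), and items near $f$ are too cheap to exchange for this to be possible in a short interval. The best one can do is to reverse the greedy decision on almost every item of the core. In (iv) ties dominate.

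The third mechanism also affects enumeration. By *best-bound search* we mean the procedure of [7], which always selects an open node of largest linear programming value. It closes the node if its solution is integral or no better than the incumbent, and otherwise branches on any fractional variable. No primal heuristic is used.

**Theorem 2.** *In the same model, if $L^2\ll\rho\ll R^2$, then whp best-bound search generates*

$$\exp\Big((1+o(1))\,\pi\sqrt{2\nu\theta/3}\Big)$$

*nodes. The lower bound holds for every tree that branches on variables and in which each leaf relaxation is infeasible or has value at most $v(KP)$. If instead $\rho=O(L^2)$, the logarithm of the number of nodes of best-bound search is $O(L)$ in probability.*

For instance, $R=\lfloor\sqrt n\rfloor$ gives $\exp(\Theta(n^{1/4}))$ nodes.

The proofs rest on three steps. The first represents the items as random points of a plane lattice, in which the core is a cone (section 2). The second counts the subsets of these points with a prescribed sum, precisely enough to give the distribution of the optimal solution (sections 3 and 4). The third shows that, for large $\rho$, a negligible share of the core suffices to adjust weight and profit exactly (section 5). Section 6 proves Theorem 2, and section 7 relates the results to the experiments.

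## 2. The Core Problem as a Lattice Problem

Let $w=a_0-\sum_{j<f}a_j$ be the capacity left by the greedy solution.

**Proposition 1.** *Up to $o(1)$ in total variation, the instance can be generated as follows. Draw $(a_f,c_f)$ with probability proportional to $a_f$. Draw $w$ uniformly from $\{0,\dots,a_f-1\}$. Draw the other $n-1$ items independently and uniformly.*

*Proof.* For given items, the capacities correspond one-to-one to the pairs $(f,w)$. Each pair therefore has probability $1/\sum a_j$. The stated procedure replaces this factor by $2/(n(R+1))$, and the ratio of the two factors tends to 1 in mean. ||

We work with this description. Then $\theta$, the fractional part of $\lambda w$, is uniform on the multiples of $1/Q$ in $[0,1)$ and independent of the other items. Writing $\|\cdot\|$ for the distance to the nearest integer, we have

$$\Pr(Q\le d_0)\le \frac{2d_0}R,\qquad \Pr\big(\|d\lambda\|\le\eta\text{ for some }1\le d\le d_0\big)\le 4d_0\eta+\frac{2d_0}R. \tag{1}$$

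Indeed, a given value of $Q$ has probability at most $\sum_{g\le R/Q}(2gQ/R^2)/g\le2/R$. Also, for given $a$ and $d$, at most $2\eta a$ residues $c$ modulo $a$ satisfy $0<\|dc/a\|\le\eta$.

We now condition on item $f$ and its key, and assume $Q,c_f\ge\varepsilon R$. This excludes probability $O(\varepsilon)$, and $\varepsilon\to0$ at the end. Then $\lambda\asymp1$ and $\nu\asymp\rho$. Constants may depend on $\varepsilon$. The letter $\kappa$ denotes small positive constants, and $O_P$ denotes a bound in probability.

Put $A=R\min\{1,1/\lambda\}$, so that $\nu=nA/R^2$. Represent item $j$ by the point

$$p_j=(\alpha_j,u_j)=\pm\big(a_j/A,\ \nu(\lambda a_j-c_j)\big),$$

with the plus sign for $j\ge f$ and the minus sign for $j<f$. Thus $u_j\ge0$ is the scaled reduced cost. These points belong to the lattice

$$\Lambda=\{(a/A,\ \nu(\lambda a-c))\mid a,c\in\mathbb Z\},$$

whose determinant is $\nu/A=n/R^2$.

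The *exchange set* $S$ of a solution $x$ consists of the indices at which $x$ differs from $(1,\dots,1,0,\dots,0)$, with the first zero at $f$. Write $p(S)=(\alpha(S),u(S))$ for the sum of the points of $S$. If $x$ has slack $s=a_0-ax$ and *loss* $\ell=v(LKP)-cx$, direct substitution gives

$$p(S)=t(s,\ell):=\big((w-s)/A,\ \nu(\ell-\lambda s)\big). \tag{2}$$

For a feasible solution, $s\in\{0,1,\dots\}$ and $\ell\in\theta+\{0,1,\dots\}$. Every such *target* $t(s,\ell)$ belongs to $\Lambda$. The identity (2) extends linearly to fractional $x$.

**Proposition 2.** *Let $\omega\to\infty$ with $\omega\le R^{1/3}$. Whp, every axis-parallel rectangle of width $x=O(1)$ and height $y$ contains*

$$(A/\nu)\big(xy+O(y/\omega)\big)+O(\omega^3)$$

*points of $\Lambda$.*

*Proof.* Dirichlet's theorem gives coprime $d',d$ with $1\le d\le R/\omega$ and $|d\lambda-d'|\le\omega/R$. By (1), whp $d\ge R/\omega^3$. Let $a$ run over $d$ consecutive integers and $c$ over $\mathbb Z$. The numbers $\lambda a-c$ can then be matched, with error at most $1/d$, to the points of a translate of $\frac1d\mathbb Z$. So an interval of length $y/\nu$ contains $dy/\nu+O(1)$ of them. The rectangle consists of $O(\omega^3)$ such blocks and one incomplete block. ||

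Call a lattice point with $u>0$ *admissible* if it represents a pair in $\{1,\dots,R\}^2$. An item takes each admissible point with probability $R^{-2}$. Below height $y=o(n)$, the admissible points are those with $|\alpha|\le1$, apart from margins of width $O(y/n+1/R)$ along $\alpha=0,\pm1$. Proposition 2 therefore has two consequences.

**(A)** Suppose $\rho=O(L^2)$. Every convex polygon in $[-1,1]\times[0,L^3]$ contains $(A/\nu)(\text{area}+O(n^{-\kappa}))$ admissible points. The expected number of items in it is thus its area plus $O(n^{-\kappa})$. To see this, take $\omega=n^{0.1}$ and a grid of mesh $n^{-0.01}$. Whp no other item has ratio $\lambda$.

**(B)** Suppose $k\to\infty$, $k=o(n)$ and $kR/\rho\to\infty$, and divide the second coordinate by $k$. Uniformly over rectangles whose sides are of order 1, the number of lattice points is $(1+o(1))kA/\nu$ times the area. In particular, the lattice is $o(1)$-dense. The empirical measure of the items, divided by $k$, converges in probability to Lebesgue measure on $[-1,1]\times[0,\infty)$. Here one lets $\omega$ grow slowly.

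For $z=(z_-,z_+)$ define the *window*

$$W(z)=\{\alpha<0,\ 0\le u\le2z_-|\alpha|\}\ \cup\ \{\alpha>0,\ 0\le u\le2z_+\alpha\}.$$

Since $u_j/|\alpha_j|$ is proportional to $|c_j/a_j-\lambda|$, the items in a window form an interval around $f$. The part of $W(z)$ with $|\alpha|\le1$ has area $z_-+z_+$. Consequently, at any scale $k\to\infty$ covered by (A) or (B),

$$\#\{j\mid p_j\in W(z)\}=z_-+z_++o(k)\quad\text{whp, uniformly for }z_\pm=O(k). \tag{3}$$

Up to one index, the core of an optimal solution is the shortest interval containing $S\cup\{f\}$. Our task is therefore to find the smallest window containing an optimal exchange set.

By passing to subsequences, it suffices to prove (i)–(iv) and to treat the three boundary cases $\rho\asymp L$, $\rho\asymp L^2$ and $\rho\asymp R^2$.

## 3. Counting the Subsets With a Given Sum

In this section and the next, $\rho=O(L^2)$. We ignore items with $u_j>L^3$, since the solutions of interest will have $\nu\ell=O_P(L^2)$. The product measure used below is the conditioning device of Fristedt [8]. The classification of tuples by rank follows the analysis of number partitioning by Borgs, Chayes and Pittel [3].

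We set aside a few items whose positions remain random. Let $h=L^{1/4}$ and $B=[\frac14,\frac12]\times(0,4h]$. Let $H$ be the set of items in $B$, and put $K=|H|$. Whp $K\sim h$. Let $\mathcal F$ record $w$, the set $H$, and all items outside $H$. Given $\mathcal F$, the points of $H$ are independent and uniform on $\Lambda\cap B$.

Put $\bar u_j=0$ for $j\in H$. For the other items, let $\bar u_j$ be $u_j$ rounded down to a multiple of $L^{-3}$. Whp there are $O(L^3)$ items, so $0\le u(S)-\bar u(S)=o(L)$ for every $S$.

Consider a window with $z_\pm\ge L$, where $z=\infty$ is allowed. Let $I_z$ be the set of its items other than $f$; it contains $H$. For $T\asymp L$ define

$$Z_z(T)=\prod_{j\in I_z}(1+e^{-\bar u_j/T}),\qquad q_j=\frac1{1+e^{\bar u_j/T}}.$$

Form a random subset $S$ of $I_z\setminus H$ by including each $j$ independently with probability $q_j$. Let $\varphi_{z,T}$ be the Gaussian density with the mean and covariance of $p(S)$.

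**Proposition 3.** *Whp the following holds uniformly for $T\asymp L$ and $y\in\mathbb R^2$. The covariance matrix of $(\alpha(S),u(S)/L)$ has eigenvalues of order $L$, and*

$$\#\{S\subseteq I_z\setminus H\mid p(S)\in y-B\}=2^{-K}Z_z(T)\,e^{y_2/T}\,h\,\big(\varphi_{z,T}(y)+o(L^{-2})\big). \tag{4}$$

*Proof.* Put $p'_j=(\alpha_j,u_j/L)$. By (A), whp $\sum q_j(1+|p'_j|)^3=O(L)$. The characteristic function of $\sum_{j\in S}p'_j$ has modulus at most

$$\exp\Big(-\sum_j q_j(1-q_j)(1-\cos\xi p'_j)\Big).$$

Keep only the items with $p_j'\in[\frac12,1]^2$. Their number is of order $L$, they lie in the window, and they have $q_j(1-q_j)\ge\kappa$.

For $|\xi|\le1$, the sum is at least $\kappa L|\xi|^2$, by the law of large numbers for the second moments of these points. The same argument gives the lower bound on the covariance. For a fixed $\xi$ with $1\le|\xi|\le L^{10}$, (A) and Hoeffding's inequality show that the sum is at least $\kappa L$, except with probability $e^{-\kappa L}$. A net of small constant mesh extends this to all such $\xi$.

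Add an independent vector of expected length $O(L^{-10})$ whose characteristic function vanishes for $|\xi|>L^{10}$. By Lyapunov's estimate, the bounds just obtained, and Fourier inversion, the resulting density is uniformly within $o(1/L)$ of the Gaussian density.

The added vector is longer than $L^{-2}$ with probability $O(L^{-8})$. Enlarging or shrinking the scaled box by $L^{-2}$ changes its area by a factor $1+o(1)$. Hence

$$\Pr(p(S)\in y-B)=h\big(\varphi_{z,T}(y)+o(L^{-2})\big).$$

Finally, each set with $p(S)\in y-B$ has probability $(1+o(1))2^Ke^{-y_2/T}/Z_z(T)$. ||

Note that $\varphi_{z,T}=O(L^{-2})$. It changes by $o(L^{-2})$ when its argument moves by $(o(L^{1/2}),o(L^{3/2}))$.

As a first application, let $e\le L^3$ and $T\asymp L$ depend only on the items. Then whp

$$\Pr\big(\text{a feasible exchange set in }W(z)\text{ has }\nu\ell\le e\mid\text{items}\big)=O\Big(\big(1+\tfrac\rho L\big)\frac{Z_z(T)e^{e/T}}n\Big). \tag{5}$$

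To see this, tile with translates of $B$ in (4). There are $O(Z_z(T)e^{e'/T}/L)$ subsets of $I_z\cup\{f\}$ with $u(S)\le e'$ and with $\alpha(S)$ in a given interval of bounded length. A given set has slack $s$ for at most one of the $a_f\asymp n/\rho$ values of $w$. Now take $e'=e-\nu\lambda s$ and sum over $s\ge0$.

We next need higher moments. A *class* consists of a finite set $\mathcal T\subset\Lambda\setminus\{0\}$ and a family $\mathcal A$ of subsets of $I_z\setminus H$, both determined by $\mathcal F$. A *hit* of the class is a set $S\subseteq I_z$ with $S\setminus H\in\mathcal A$ and $p(S)\in\mathcal T$. The class has *mass* $\mu$ if

$$\frac{2^K}{|\Lambda\cap B|}\sum_{t\in\mathcal T}\#\{S\in\mathcal A\mid p(S)+y\in t-B\}=\mu+o(1+\mu)$$

uniformly for $y\in[0,K]\times[0,4hK]$. When $\mathcal A$ consists of all subsets of $I_z\setminus H$, formula (4) shows that a point $t$ contributes

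$$(\nu/A)\,Z_z(T)\,e^{t_2/T}\big(\varphi_{z,T}(t)+o(L^{-2})\big) \tag{6}$$

to the left side. An $m$-tuple of sets is *generic* if each of the $2^m$ membership patterns occurs at some item of $H$.

Let $\mathcal F_z\subseteq\mathcal F$ record $w$, the set $H$, all the $\bar u_j$, and which items lie in $W(z)$. The region to which this information confines an item is its *cell*. There are $O(L^6)$ cells. By (A), whp every occupied cell has area at least $L^{-7}$, and hence at least $L^{-8}A/\nu$ admissible points. Given $\mathcal F_z$, the items are independent and uniform in their cells.

**Proposition 4.** *Fix $m$.*

(a) *For classes of masses $\mu_1,\dots,\mu_m$, consider the generic $m$-tuples whose $i$-th member is a hit of the $i$-th class. Their expected number given $\mathcal F$ is $\prod\mu_i+o(\prod(1+\mu_i))$.*

(b) *Let $\mathcal T$, $T$ and $e\ge\max_{t\in\mathcal T}t_2$ be determined by $\mathcal F_z$, and put*

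$$X=L^8(\nu/A)\,|\mathcal T|\,Z_z(T)\,e^{e/T}.$$

*The expected number, given $\mathcal F$, of nongeneric $m$-tuples of distinct subsets of $I_z$ with sums in $\mathcal T$ is $O_P(e^{-\kappa h}(X+X^m))$.*

*Proof.* (a) Fix the intersections of the $m$ sets with $H$. There are $(1-o(1))2^{mK}$ generic choices. For each $i$, choose an item $j_i\in H$ that belongs to the $i$-th set only, and condition on the remaining points of $H$.

Let $y_i$ be the sum of the other points of $H$ in the $i$-th set, and let $S_i$ be its part outside $H$. This set has sum $t$ exactly when $p_{j_i}=t-y_i-p(S_i)$. The probability of this is $1/|\Lambda\cap B|$ if $p(S_i)+y_i\in t-B$, and zero otherwise. These events are independent for different $i$. Summing over the $S_i$ and the targets gives (a).

(b) First consider nongeneric $r$-tuples with linearly independent incidence vectors. There are at most $Z_z(T)e^{e/T}$ sets with $\bar u(S)\le e$, and this condition places no restriction on $S\cap H$. Among $r$-tuples of such sets, the nongeneric fraction is thus at most $2^r(1-2^{-r})^K$.

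For an independent tuple, choose $r$ items that give a nonsingular incidence submatrix. Their points are determined by the other points and the $r$ sums. Given $\mathcal F_z$, all sums therefore lie in $\mathcal T$ with probability at most $(|\mathcal T|L^8\nu/A)^r$. The expected number of these tuples is $O(e^{-\kappa h}X^r)$.

Now take a dependent tuple of distinct nonempty sets, and choose a basis among its members. This basis is nongeneric. For if a combination $\sum\gamma_i1_{S_i}$ of a generic tuple is a 0-1 vector, the singleton patterns force $\gamma_i\in\{0,1\}$, and the all-ones pattern forces $\sum\gamma_i\le1$. Moreover, a space of dimension $r$ contains at most $2^r$ vectors with 0-1 entries. Each basis therefore accounts for $O(1)$ tuples.

Summing over $r\le m$ proves the bound given $\mathcal F_z$. Markov's inequality transfers it to $\mathcal F$. ||

## 4. A Core That Grows and Then Shrinks

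Put $\tau=3L/\pi^2$, so that $2\zeta(2)\tau=L$. We use the integrals

$$\int_0^\infty\ln(1+e^{-y})\,dy=\int_0^\infty\frac{y\,dy}{1+e^y}=\frac{\zeta(2)}2,\qquad\int_0^\infty y\ln(1+e^{-y})\,dy=\frac{3\zeta(3)}4 .$$

**Proof of Theorem 1 for $\rho=O(L)$.** Take $T=\tau$, and define $e_0$ by $Z_\infty(\tau)e^{e_0/\tau}=n$. By (A) and Chebyshev's inequality, $\ln Z_\infty(\tau)=\zeta(2)\tau+O_P(L^{1/2})$. Hence $e_0=\zeta(2)\tau^2+O_P(L^{3/2})$. In the same way, the mean of $\varphi_{\infty,\tau}$ is $(O_P(L^{1/2}),\ \zeta(2)\tau^2+O_P(L^{3/2}))$. It follows that $\varphi_0=\varphi_{\infty,\tau}(0,e_0)$ is of order $L^{-2}$.

Fix $x_\pm>0$ and put $z_\pm=x_\pm\tau^2$. Let

$$\beta=Z_z(\tau)/Z_\infty(\tau)=\prod_{j\in I_\infty\setminus I_z}(1-q_j).$$

On each side of $\alpha=0$,

$$\int_0^1\!\!\int_{2z_\pm\alpha}^\infty\frac{du\,d\alpha}{1+e^{u/\tau}}\longrightarrow\frac{\pi^2}{24x_\pm}.$$

Since the items are independent, this gives

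$$E\beta\to\exp\Big(-\frac{\pi^2}{24}\Big(\frac1{x_-}+\frac1{x_+}\Big)\Big). \tag{7}$$

The same integration shows that $\sum_{j\in I_\infty\setminus I_z}q_j(1+u_j/L)^2=O_P(1)$. Therefore $\varphi_{z,\tau}=\varphi_{\infty,\tau}+o(L^{-2})$.

Fix $-\infty\le b<b'<\infty$. Let $\mathcal T$ consist of the points $t(s,\ell)$ and $t(s,\ell)-p_f$ with

$$e_0+b\tau<\nu\ell\le e_0+b'\tau,\qquad 0\le\lambda s\le\ell.$$

These points are distinct, since $s/A=o(1)$ and $\alpha_f\ge\varepsilon$. Whp none of them is zero. By (2), the hits correspond one-to-one to the feasible solutions with loss in this range. The second family of points accounts for the solutions that use item $f$.

By (6), the class of all subsets has mass

$$\mu=\frac{2\nu n\varphi_0}A\sum_{\ell}\sum_{s\ge0}e^{(\nu\ell-e_0-\nu\lambda s)/\tau}, \tag{8}$$

where $\ell$ runs over the stated range. Here the points with $t_2<e_0-L^{1.1}$ contribute $o(1)$, and the others have $\varphi_{\infty,\tau}(t)=\varphi_0+o(L^{-2})$. The subsets inside $W(z)$ form a class of mass $\beta\mu$. The remaining subsets form a class of mass $(1-\beta)\mu$.

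We have $|\mathcal T|=O_P(L^4/\nu^2)$ and $A\nu\asymp n$. Thus Proposition 4(b), applied with the window $\infty$, has $X=O_P(L^{12})$, and nongeneric tuples are negligible. By Proposition 4(a) and the method of factorial moments, the hit counts of finitely many disjoint classes are, given $\mathcal F$, asymptotically independent Poisson variables with these masses as their means.

If $\rho\ll L$, then (8) is asymptotic to $\Gamma(e^{b'}-e^b)$, where $\Gamma=2n\varphi_0\tau^2/(A\nu\lambda)$ is of order 1. Divide a long range of $b$ into short intervals. With probability close to 1, the first occupied interval contains exactly one solution, which is then the unique optimum. Given $\mathcal F$, that solution lies in $W(z)$ with probability close to $\beta$.

By (7), the two parameters of the smallest window containing the optimum, divided by $\tau^2$, converge to $(\pi^2/24)(1/E_1,1/E_2)$. Together with (3), this proves (i).

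If $\rho\asymp L$, take $b=-\infty$. Then $\mu$ is of order $e^{b'}$, so for large $b'$ the optimum is a hit with probability close to 1. By (7), $\beta$ is close to 0 in probability when $x_\pm$ are small, and close to 1 when they are large. In the first case there is probably no hit inside $W(z)$. In the second there is probably none outside it. Hence $|C|$ is of order $L^2$. ||

**Proof of Theorem 1 for $L\ll\rho=O(L^2)$.** Define

$$\Psi_z(e)=\min_{T>0}\{\ln Z_z(T)+e/T\}.$$

If $z_\pm\gg L$, then (A) gives $\ln Z_z(T)\sim\zeta(2)T$ whp, uniformly for $T\asymp L$. The expression being minimized is convex in $1/T$. So for $e\asymp L^2$,

$$\Psi_z(e)\sim2\sqrt{\zeta(2)e},\qquad\text{with minimizer }T\sim\sqrt{e/\zeta(2)}. \tag{9}$$

This time define $e_0$ by $\Psi_\infty(e_0)=L$, and let $T_0\sim\tau$ be the minimizer. Let $\ell_1$ be the least element of $\theta+\mathbb Z$ with $\nu\ell_1\ge e_0$, and write $e_1=\nu\ell_1=e_0+U_n\nu$. Since $e_0$ does not depend on $w$, we have $U_n\Rightarrow U$.

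Apply (5) with $T=T_0$ and $e=e_0-\delta\nu$, for any fixed $\delta>0$. The bound is $O((\rho/L)e^{-\delta\nu/T_0})=o(1)$. Thus whp no solution has loss less than $\ell_1$.

We claim that if $z_-=z_+\gg L$ and $\Psi_z(e_1)\ge L$, then whp $W(z)$ contains a solution of loss $\ell_1$. Take the single target $t=t(0,\ell_1)$, and let $T$ be the minimizer for $\Psi_z(e_1)$. Both are determined by $\mathcal F_z$.

By the first-order condition for $T$, the second coordinate of the mean of $\varphi_{z,T}$ is $e_1+o(L)$. The first coordinate is $\sum_{j\in I_z\setminus H} q_j\alpha_j$. Given $\mathcal F_z$, it has variance $O(L)$. Its expectation is $O(h)$, because the cells above height $4h+1$ are symmetric in $\alpha$. Hence $\varphi_{z,T}(t)$ is of order $L^{-2}$.

By (6), the mass $\mu$ is of order $(\rho/L)^2e^{\Psi_z(e_1)}/n$, which tends to infinity. Also $X=O_P(L^{10}\mu)$. By Proposition 4, the first two factorial moments of the number of hits, given $\mathcal F$, are asymptotic to $\mu$ and $\mu^2$. Chebyshev's inequality proves the claim.

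Now suppose $\rho\ll L^2$, and take $z_\pm=x_\pm\tau^3/\nu$. Let $D(T)=\ln Z_\infty(T)-\ln Z_z(T)$. Integrating as before, the mean of $D(T)$ is asymptotic to

$$\gamma T^2(1/z_-+1/z_+),\qquad \gamma=3\zeta(3)/8 .$$

This tends to infinity, and the variance is at most a constant times the mean. Since $D$ is monotone in $T$, the asymptotic formula holds for $D(T)$ itself, uniformly for $T\sim\tau$.

Let $V\in[0,2]$, and let $T_1\sim\tau$ be the minimizer for $\Psi_z(e_0+V\nu)$. Substituting each minimizer into the other minimum gives

$$\frac{V\nu}{T_1}-D(T_1)\ \le\ \Psi_z(e_0+V\nu)-L\ \le\ \frac{V\nu}{T_0}-D(T_0).$$

Therefore

$$\Psi_z(e_0+V\nu)-L=\frac\nu\tau\Big(V-\frac\gamma{x_-}-\frac\gamma{x_+}+o(1)\Big). \tag{10}$$

Apply (10) on a fine finite grid of values of $x_-$, $x_+$ and $V$. By the claim, a symmetric window with $x_\pm\ge2\gamma/U_n+\delta$ contains an optimum. By (5), a window with $\gamma/x_-+\gamma/x_+\ge U_n+\delta$ contains none.

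The minimum of $x_-+x_+$ subject to $\gamma/x_-+\gamma/x_+\le U_n$ is $4\gamma/U_n$, attained at $x_-=x_+$. By (3), $|C|\sim4\gamma\tau^3/(\nu U_n)$ in probability, which is (ii).

Finally, suppose $\rho\asymp L^2$. Let $z_\pm=\omega L$, with $\omega\to\infty$ arbitrarily slowly. Since $e_1-e_0$ is of order $L^2$, (9) gives $\Psi_z(e_1)\ge L$ whp. The claim then gives $|C|=O_P(L)$.

For the lower bound, an optimum has slack at most $\ell_1/\lambda=O(1)$. There are at most $2^{L/2+1}$ exchange sets within $L/4$ positions of $f$. Each has such a slack for only $O(1)$ of the $n^{1-o(1)}$ values of $w$. Hence $|C|\ge L/4$ whp. ||

## 5. Filling the Knapsack Exactly

When $\rho\gg L^2$ we need a constructive argument. The covering step below is a lattice version of an argument of Lueker [12], in the form given in [6].

**Proposition 5.** *Fix $\delta>0$. Let $k$ be as in* (B), *and put $M=kR/\rho$. Suppose $t\in\Lambda$ satisfies*

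$$t_1=O(1),\qquad k\ln M\ll t_2\le(1-\delta)k^2/3 .$$

*Then whp $t=p(S)$ for some set $S$ of items in $W(k/2,k/2)$.*

*Proof.* Divide the second coordinate by $k$, so that the window becomes $u\le|\alpha|$. Choose a multiple $g$ of 200 with $\ln M\ll g\ll t_2/k$. Reserve $g$ of the items in the box $[\frac12,\frac34]\times[\frac18,\frac38]$, chosen without regard to their positions in it. Their points are independent and uniform on the lattice points of the box. Divide them into 100 equal groups of pairs.

From each pair we will use exactly one item. Replacing the first item of a pair by the second adds their difference $d$. Let $Y=\Lambda\cap[-\frac1{16},\frac1{16}]^2$, so that $|Y|\asymp M$. By (B), the difference $d$ takes each value in $Y-Y$ with probability at least $\kappa/|Y|$.

Within one group, start with $\Sigma=\{0\}$. For each pair in turn, replace $\Sigma$ by $Y\cap(\Sigma\cup(\Sigma+d))$. Put $\sigma=|\Sigma|/|Y|$. Each uncovered point becomes covered with probability at least $\kappa\sigma$. The increase in $\sigma$ thus has expectation at least $\kappa\sigma(1-\sigma)$, and it never exceeds $\min\{\sigma,1-\sigma\}$.

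Consequently, with probability at least $\kappa/4$, the increase is at least $(\kappa/4)\min\{\sigma,1-\sigma\}$. After $O(\ln M)$ such steps, $\Sigma=Y$. Since $g\gg\ln M$, whp this happens in every group.

The lattice is $o(1)$-dense, so every lattice point of $[-3,3]^2$ is a sum of 100 points of $Y$. Let $b$ be the sum of the first items of all the pairs; then $|b|=O(g)$. Every lattice point of $b+[-3,3]^2$ is a subset sum of reserved items.

Let $p_-$ and $p_+$ be the sums of the unreserved items on the two sides of the window. By (B), $p_\pm=k\big((\pm\frac13,\frac16)+o(1)\big)$. Hence the scaled vector $t-b$ equals $\beta_-p_-+\beta_+p_+$, where $\beta_\pm\sim3t_2/k^2$ belong to $[0,1]$.

The system $\sum y_jp_j=t-b$, $0\le y_j\le1$, over the unreserved items is therefore feasible. A basic solution has at most two fractional components. Dropping them leaves an error that is a lattice point of $[-3,3]^2$, and the reserved items correct it. ||

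Put $s_0=\lfloor\theta/\lambda\rfloor$ and $\vartheta=\theta-\lambda s_0=\theta\bmod\lambda$. The variable $\vartheta$ is of order 1 and independent of the items other than $f$. A solution of loss $\theta$, if one exists, is optimal. By (2), every feasible solution of loss $\theta$ satisfies

$$\alpha(S)=O(1),\qquad u(S)\ge\nu\vartheta . \tag{11}$$

**Proof of Theorem 1(iii).** Apply Proposition 5 to $t(s_0,\theta)$, with $k=(1+\delta)\sqrt{3\nu\vartheta}$. Here $M\asymp R/\sqrt\rho\to\infty$ and $\ln M=O(L)\ll\sqrt\rho$, so its hypotheses hold. Thus whp the optimal loss is $\theta$. By (3), $|C|\le(1+\delta+o(1))\sqrt{3\nu\vartheta}$.

For the lower bound, let an optimal exchange set lie in $W(z)$, where $z_-+z_+=k'\asymp\sqrt\rho$. Put $y_j=u_j/(2\alpha_j)$, which belongs to $[-z_-,z_+]$, and let $y_0$ be the midpoint of this interval. By (11),

$$\nu\vartheta\le u(S)=\sum_{j\in S}2\alpha_j(y_j-y_0)+2y_0\alpha(S)\le\sum_{p_j\in W(z)}2|\alpha_j|\,|y_j-y_0|+O(k').$$

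In the coordinates $(|\alpha|,y)$, Lebesgue measure has density $2|\alpha|$. By (B), uniformly in the window, the last sum is asymptotic to

$$\int_0^14\alpha^2\,d\alpha\int_{-k'/2}^{k'/2}|y|\,dy=\frac{k'^2}3 .$$

Hence $k'\ge(1-o(1))\sqrt{3\nu\vartheta}$, and (3) completes the proof. ||

For an optimum with the smallest core, the displayed inequalities are asymptotically tight. Such a solution therefore exchanges all but $o(\sqrt\rho)$ of the items of its core.

**Proof of Theorem 1 for $\rho\ge\kappa R^2$.** The items of ratio $\lambda$ are the multiples $(a,c)=i(Q,P)$ with $1\le i\le G=O(1)$. Whp there are $(1+o(1))G\rho/R$ of them. The relative position $V$ of $f$ among them is asymptotically uniform. By (11), a solution of loss $\theta$ must exchange an item of another ratio. Provided that this loss is attained, we obtain

$$|C|\ge(\min\{V,1-V\}+o(1))\,G\rho/R. \tag{12}$$

If $\rho\asymp R^2$, apply Proposition 5 to $t(s_0,\theta)$ with $k=\omega\sqrt\rho$, where $\omega\to\infty$ arbitrarily slowly. It shows that the loss $\theta$ is attained and that $|C|=O_P(\sqrt\rho)$. With (12), this settles the last boundary case.

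Now let $\rho\gg R^2$. Consider the nearer end of the block of items of ratio $\lambda$. Let $c'/a'$, in lowest terms, be the next possible ratio beyond that end. The triangle with vertices $0$, $(Q,P)$ and $(a',c')$ contains no other lattice point, so $|Pa'-Qc'|=1$.

The corresponding point $p'=(\pm a'/A,\ \nu/Q)$ and the point $(Q/A,0)$ therefore form a basis of $\Lambda$. We can write

$$t(s_0,\theta)=ip'+i'(Q/A,0),\qquad 0\le i=Q\vartheta\le R,\quad i'=O(R).$$

Since $\|a'\lambda\|\le1/Q$, (1) shows that $a'$ is of order $R$. Thus only $O_P(1)$ types of item have ratio $c'/a'$.

Choose $k$ with $R\ll k\ll\rho/R$. Whp the first $k$ items beyond the end of the block include $i$ copies of $(a',c')$. Whp the $k$ items on either side of $f$ include $|i'|$ copies of $(Q,P)$. Exchanging the appropriate copies attains the loss $\theta$ and gives equality in (12). Since $\min\{V,1-V\}\Rightarrow U/2$, this proves (iv) and completes the proof of Theorem 1. ||

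## 6. Hard Problems

Jeroslow [10] constructed trivial problems on which branch and bound is exponential because the relaxations overlook a divisibility condition. Theorem 2 shows that a similar obstruction is typical of uniformly random data in range (iii). The counting argument for the upper bound is that of [7].

**Proof of Theorem 2.** Let $e$ be $\nu$ times the optimal loss. Best-bound search branches only at nodes of value at least $v(KP)$. At such a node, let $S$ be the set of variables fixed at their exchanged values. By (2), $u(S)\le e$. Nodes with the same set $S$ lie on one path. For every $T>0$, the number of nodes is therefore at most

$$O(n)\cdot e^{e/T}\prod_{j:\,u_j\le e}(1+e^{-u_j/T}). \tag{13}$$

If $\rho=O(L^2)$, section 4 gives $e=O_P(L^2)$. Taking $T=L$ proves the last assertion.

Now let $L^2\ll\rho\ll R^2$, so that $e=\nu\theta$ whp. For $T\asymp\sqrt\rho$, the logarithm of the product in (13) is asymptotic to $\zeta(2)T$. This follows from (B). The tail is negligible because, by Proposition 2, each horizontal band of height $T$ contains $O(T)$ items in expectation. With $T=\sqrt{e/\zeta(2)}$, the logarithm of (13) is asymptotic to $2\sqrt{\zeta(2)e}=\pi\sqrt{2e/3}$.

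For the lower bound, fix a small $\delta>0$, put $T=(1-\delta)\sqrt{e/\zeta(2)}$, and take a large constant $J$. Form a random exchange set $S$ from the $O(T)$ items $j\ne f$ with $u_j\le JT$, including each independently with probability $q_j=1/(1+e^{u_j/T})$. By (B), whp the items are such that:

- the entropy of $S$ is at least $(1-\delta)\,2\zeta(2)T$;
- $u(S)$ has mean at most $((1-\delta)^2+o(1))e$ and variance $O(T^3)$;
- $\alpha(S)$ has mean $o(T)$ and variance $O(T)$.

Take any tree with at most $\exp((1-2\delta)\,2\zeta(2)T)$ leaves, and follow $S$ to its leaf. Given the leaf, the variables not fixed on the path keep their product distribution. The entropy of $S$ is thus at most the logarithm of the number of leaves, plus $\ln2$ times the expected number of unfixed items among our $O(T)$ items. With probability bounded away from zero, at least $\kappa T$ of these items are unfixed.

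Let $y$ be the conditional expectation of the incidence vector of $S$, given the leaf. Conditioning does not increase variances. By Chebyshev's inequality, some leaf therefore has at least $\kappa T$ unfixed items and satisfies

$$\sum y_j\alpha_j=o(T),\qquad\sum y_ju_j\le(1-\delta)e .$$

By (B), at least half of these unfixed items have $|\alpha_j|$ above a positive constant. Their values $y_j=q_j$ are bounded away from 0 and 1. Changing each of them by $o(1)$ makes $\sum y_j\alpha_j=w/A$, and changes $\sum y_ju_j$ by $o(T^2)$.

By (2), the result is a point of the leaf relaxation with zero slack and loss less than $\theta$. That relaxation therefore has value greater than $v(KP)$. Letting $\delta\to0$ proves the lower bound. ||

The difficulty here belongs to the method of search. By Theorem 1(iii), an algorithm that finds an optimum by other means, and rounds the linear programming bound down, can stop at the root. By the same theorem, it will not find that optimum in an interval of $o(\sqrt\rho)$ items around $f$.

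## 7. Relation to Computational Experience

The test problems of [1] have $n/R$ between about 0.1 and 200, while $\ln^2n$ lies between 47 and 85. They therefore fall in the first two ranges of Theorem 1 or near the start of the third. There the asymptotic size of the core grows slowly or decreases, which is consistent with the report of a nearly constant core. We do not claim that the limit laws are numerically accurate at those sizes.

Inequality (11) gives a mechanism for the difficult cores found in [13]. A short interval around $f$ can contain many items of widely varying weights and still have too little total reduced cost to fill the knapsack optimally.

Two cases remain outside our results. At the three boundary scales we have found the order of $|C|$, but not its limit law. We have also not treated a prescribed capacity. The choice $a_0=\frac12\sum a_j$ of [1] makes $\lambda$ tend to $3/4$, and near a rational number with a small denominator the equidistribution in Proposition 2 can fail.
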